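# A Characterization of Safe Representations for Off-Policy Temporal Difference Learning through Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Temporal Difference learning (TD) converges with state aggregation and diverges with certain hand-built features. We ask which representations are *safe*, meaning that TD converges for every transition model and every sampling distribution. Viewing the feature kernel as a preconditioner for the Bellman equation, we show that safety is governed by ridge regression with an imaginary penalty. This gives three results. First, if the feature vectors have uncountably many directions, then at every discount factor $\gamma>0$ TD diverges on a realizable problem with $O(\gamma^{-2})$ states. This order is optimal, and the result covers kernels for which fitted iteration always contracts. Second, among representations with infinitely many directions and norms bounded away from zero and infinity, only state aggregation, up to signs, is safe at all discount factors. Third, we determine the exact critical discount factor of stationary decaying kernels. On a lattice, the total correlation they can safely allow between one state and all others is asymptotically $\sqrt{2(1-\gamma)}$.

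## 1 Introduction

Since the counterexamples of Baird [3] and Tsitsiklis and Van Roy [15], one hope for off-policy reinforcement learning has been that a well-chosen function approximator would remove the risk of divergence. For Fitted Q-Iteration (FQI), this hope is justified: Gordon [9] showed that every *averager*, a regressor that outputs weighted averages of its targets, is safe. Avoiding extrapolation is accordingly a textbook remedy for instability [13, Section 11.2]. For the gradient-style update of TD, the corresponding question has, to our knowledge, remained unanswered:

> For which representations does TD converge on every problem, under every sampling distribution?

We start from the perspective of Wu, Greenwald and Parr [17], who showed that TD, FQI and Partial FQI (PFQI) solve one linear system with different preconditioners. They characterize convergence on a given problem. We fix only the features and let an adversary choose the problem. The sampling distribution is part of TD's preconditioner, and the adversary can use it to turn a symmetric kernel into an effectively triangular one.

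Section 3 reduces the construction of a divergent problem to a condition on a polygon in the complex plane. Section 4 uses this to compute critical discount factors. Section 5 shows that, apart from a one-dimensional exception, no continuous representation is safe at any positive discount factor. Section 6 shows that safety at all discount factors forces state aggregation. All proofs are in the appendix.

**Related work.** The classical counterexamples choose their features [3, 15, 16], whereas our negative results take the features as given. State aggregation is known to be safe [15]. Wu et al. [17] prove that orthogonal feature vectors are safe and observe that linear independence is not enough. Our Theorem 6.1 is a converse to these results.

Achiam et al. [1] give a diagonal dominance condition on the kernel that also covers control. If it is required for all sampling distributions, it forces a diagonal kernel. Ghosh and Bellemare [8] construct stable representations from the transition model and the sampling distribution. Other guarantees restrict the distribution or the chain [10, 12], or add a slow target network [4]. Normalized architectures have been proposed as a remedy [18], also in combination with weight decay [7]. Recent analyses of dueling and differential updates [11, 2] concern particular ways of sharing parameters.

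We borrow three ideas from elsewhere. Describing eigenvectors of stochastic matrices by polygons is due to Dmitriev and Dynkin [6]. Theorem 4.1 follows the pattern of the small-gain theorem and its converses [19, 5]. The wave in Lemma C.3 is an approximate eigenvector of the kind used for nonnormal Toeplitz matrices [14].

## 2 Preliminaries

Let $\mathcal S$ be any set of states, or of state-action pairs. A *representation* is a map $x\mapsto\phi_x$, not identically zero, from $\mathcal S$ to a real separable Hilbert space. Its kernel is $K(x,y)=\langle\phi_x,\phi_y\rangle$. A *direction* is a line through the origin that contains a nonzero feature vector. Throughout, $i$ is the imaginary unit, and $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

An *instance* consists of a finite set $X\subseteq\mathcal S$, a substochastic matrix $P$ on $X$, rewards $R$, and a strictly positive sampling distribution $\mu$ on $X$. Missing mass in $P$ means termination. The instance is *continuing* if $P$ is stochastic.

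We write $D=\operatorname{diag}(\mu)$, $\Phi\theta=(\langle\phi_x,\theta\rangle)_{x\in X}$, and $K=K_X=\Phi\Phi^\top$. The operators
$$\Sigma=\Phi^\top D\Phi,\qquad A=\Phi^\top D(I-\gamma P)\Phi$$
act on the span of $\{\phi_x:x\in X\}$, where $\Sigma$ is positive definite.

### 2.1 Introduction to algorithms

**Expected TD** with learning rates $\alpha_k>0$ is
$$\theta_{k+1}=\theta_k+\alpha_k\Phi^\top D\,(R+\gamma P\Phi\theta_k-\Phi\theta_k).$$
**PFQI** takes $t$ such steps while holding the target $R+\gamma P\Phi\theta_k$ fixed. **FQI** regresses on this target exactly.

**Definition 2.1.** TD is *stable* on an instance if some constant learning rate makes it converge from every initial point. A representation is *$\gamma$-safe* if TD is stable on every instance with discount factor $\gamma$. Its *critical discount factor* $\gamma^*$ is the supremum of such $\gamma\in(0,1)$, or $0$ if there are none.

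Since $P$ can be scaled down, safety at $\gamma$ implies safety at every smaller discount factor. TD is stable whenever all eigenvalues of $A$ have positive real part. As in the encoder-decoder view of [17], $A$ and $KD(I-\gamma P)$ have the same nonzero eigenvalues. We call an instance *divergent* if one of them has negative real part.

**Proposition 2.2.** *On a divergent instance, the rewards can be chosen so that the true value function is realizable and the following hold.*

1. *From $\theta_0=0$, TD has $\|\Phi\theta_k\|\to\infty$ whenever $\sum_k\alpha_k=\infty$. The same holds for the mean of stochastic TD with independent samples.*
2. *For every $t$ and all sufficiently small $\alpha$, PFQI diverges from some initial point.*

## 3 Unified view: TD as ridge regression with an imaginary penalty

In terms of the values $v=\Phi\theta$, all three algorithms are preconditioned iterations for the Bellman equation:
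$$v_{k+1}=v_k+M\big(R-(I-\gamma P)v_k\big),$$
$$M_{\rm TD}=\alpha KD,\qquad M_{\rm PFQI}=I-(I-\alpha KD)^t,\qquad M_{\rm FQI}=W(0).$$
Here $W(s)=\Phi(\Sigma+s)^{-1}\Phi^\top D$ is the ridge regression matrix with penalty $s$. For $\operatorname{Re}s\ge0$ and $s\ne0$, we have $W(s)=K(K+sD^{-1})^{-1}$, and
$$KD(I-\gamma P)v=-sv\quad\Longleftrightarrow\quad v=W(s)\,\gamma Pv. \tag{1}$$

Regularized FQI evaluates $W$ at a real penalty, which is where Gordon's condition applies. TD loses stability when an eigenvalue crosses the imaginary axis, so it depends on $W$ at imaginary penalties.

**Eliminating the transition model.** For a complex vector $v$, each entry of $Pv$ can be placed anywhere in the convex hull of $0$ and the entries of $v$. We can therefore choose the eigenvector first and build the instance afterwards.

**Lemma 3.1 (Divergence certificate).** *Let $a\in\mathbb C^X$, $v=K_Xa$, and $H=\operatorname{conv}(\{0\}\cup\{v_x:x\in X\})$. Suppose that for each $x$ there is $t_x>0$ such that the target*
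$$v_x+i\,t_xa_x$$
*lies in the interior of $\gamma H$. Then $X$ carries a divergent instance with discount factor $\gamma$. If $0\in\operatorname{conv}\{v_x\}$, the instance can be taken continuing.*

A state whose value is already interior satisfies the hypothesis with small $t_x$. If the hypothesis holds with $\gamma=1$, it holds for some $\gamma<1$.

## 4 The critical discount factor

Define the *gain*
$$G(X)=\sup_T\big\|K_X(K_X+iT)^{-1}\big\|_\infty,\qquad G=\sup_{X\text{ finite}}G(X)\in[1,\infty],$$
where $T$ ranges over positive diagonal matrices. The gain depends on the representation alone.

Call a representation *repetitive* if, for every finite $X$ and every $m$, the block diagonal matrix with $m$ copies of $K_X$ is a limit of Gram matrices of distinct states. Every stationary kernel on $\mathbb Z^d$ or $\mathbb R^d$ that vanishes at infinity is repetitive, as distant translates of $X$ show.

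**Theorem 4.1.** *If $\gamma G(X)<1$, TD is stable on every instance on $X$. Hence $\gamma^*\ge1/G$. For repetitive representations, $\gamma^*=1/G$.*

**How much generalization is safe?** For unit-norm features, let $\varepsilon=\sup_x\sum_{y\ne x}|K(x,y)|$.

**Corollary 4.2 (Square-root law).** *If $\varepsilon<1$, then*
$$1+\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^2\le G^2\le1+\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^2.$$
*In particular, the representation is $\gamma$-safe whenever $\varepsilon/(1-\varepsilon)<\sqrt{1-\gamma^2}/\gamma$. If it is repetitive, then $\gamma^*=1-\varepsilon^2/2+O(\varepsilon^3)$.*

Even under uniform sampling, the condition of [1] requires $\varepsilon\le(1-\gamma)/(1+\gamma)$, which is about $0.005$ at $\gamma=0.99$. At that discount factor, Corollary 4.2 makes $\varepsilon\le0.12$ safe for policy evaluation under every sampling distribution. It also makes every repetitive kernel with $0.17\le\varepsilon<1$ unsafe.

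## 5 The divergence of TD with continuous representations

A small discount factor weakens bootstrapping, so one might expect a well-behaved representation to be safe at least for small $\gamma$. The next theorem shows that this requires discretizing the state space.

**Theorem 5.1.** *Suppose that the representation has uncountably many directions. Then, for every $\gamma\in(0,1)$, there is a divergent continuing instance with at most $2\lceil30/\gamma\rceil^2+1$ states. If more states are allowed, the transitions can be made deterministic and the sampling distribution uniform.*

The theorem needs no smoothness, and the number of states does not depend on the representation. It settles the continuous case completely.

**Corollary 5.2.** *Let $\mathcal S$ be path-connected and $\phi$ continuous. If $\phi_x=h(x)w$ for a fixed vector $w$ and a function $h>0$, then $\gamma^*=\inf h/\sup h$. Otherwise $\gamma^*=0$.*

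The proof of Theorem 5.1 selects states at successively finer scales and samples the finer ones more heavily. An update at a fine scale moves the values at all coarser scales, with almost no effect in the other direction. The preconditioner then acts like a cumulative sum, along which a small oscillation can build up to a large one.

**Neural networks.** Consider a network that is smooth in its parameters. At a parameter representing the true value function, the linearization of expected TD is linear TD with the tangent features. Suppose that these features are continuous on a path-connected state space and do not all lie on one line. By Corollary 5.2, this parameter is then a linearly unstable solution of some instance, at every discount factor. Normalization layers alone cannot change this.

**Averagers are not safe for TD.** The Laplace kernel shows that the divergence need not come from extrapolation, and that the order $\gamma^{-2}$ is optimal.

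**Proposition 5.3.** *Let $K(x,y)=e^{-|x-y|}$ on $\mathbb R$.*

1. *On every instance and for every real $s\ge0$, $W(s)$ is substochastic. Thus FQI with any ridge penalty is a $\gamma$-contraction in the maximum norm.*
2. *$G(X)\le\sqrt{|X|}$. Thus TD is stable on every instance with fewer than $\gamma^{-2}$ states.*

For this kernel, FQI is safe at every discount factor and TD is safe at none. The smallest divergent instance has $\Theta(\gamma^{-2})$ states.

## 6 State aggregation and safety at all discount factors

Call a representation a *signed aggregation* if any two feature vectors are orthogonal or equal up to sign.

**Theorem 6.1.** *Suppose that the representation has infinitely many directions and that $0<\inf_x\|\phi_x\|\le\sup_x\|\phi_x\|<\infty$. It is $\gamma$-safe for every $\gamma<1$ if and only if it is a signed aggregation.*

Some size assumption is needed. With just two linearly independent unit feature vectors, $KD(I-\gamma P)$ always has positive trace and determinant, so TD is stable. However, a single overlap destroys safety once there are enough other states.

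**Proposition 6.2.** *Suppose that $\phi_p$ and $\phi_q$ are neither orthogonal nor equal up to sign. There is an integer $m$, depending only on these two vectors, with the following property. If $m$ further states have nonzero features orthogonal to each other and to $\phi_p,\phi_q$, then $\gamma^*<1$.*

This applies, for example, to every sufficiently large tile coding in which two states share some but not all of their tiles.

## 7 Discussion

Treating the representation as part of a preconditioner separates two notions of safety. FQI is safe when regression does not amplify real targets. TD also needs control of oscillating targets. This rules out every continuous representation of rank at least two on a path-connected state space, and it limits the correlation in stationary lattice kernels to order $\sqrt{1-\gamma}$.

These are worst-case results. The instances in Theorem 5.1 may sample some regions far more heavily than others, and we give no lower bound on their rate of divergence. For discrete representations that are not repetitive, we bound $\gamma^*$ but do not compute it in general. Our negative results apply to Q-learning with replay, since an instance is a one-action MDP. Our positive results concern policy evaluation only.

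## A Unified view

Eigenvalues depend continuously on matrix entries, so divergence survives small changes to $K$, $P$ and $\mu$. In particular, if a limit of Gram matrices of distinct states admits a divergent instance, then so does the representation. We call this the *limit principle*.

### A.1 Proof of Proposition 2.2

Let $KD(I-\gamma P)v=-sv$ with $\operatorname{Re}s>0$, taking $v$ real if $s$ is real. Since $v$ lies in the range of $K$, the function $V=\operatorname{Re}v$ is realizable. Set $R=(I-\gamma P)V$. From $\theta_0=0$,
$$\Phi\theta_k-V=-\operatorname{Re}\Big(\prod_{j<k}(1+\alpha_js)\,v\Big).$$
The product has modulus at least $\prod_{j<k}(1+\alpha_j\operatorname{Re}s)$, which tends to infinity. If $s$ is not real, then $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. In both cases the norm tends to infinity. With independent samples, the mean of stochastic TD obeys the same recursion.

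For PFQI, $M_{\rm PFQI}/(\alpha t)\to KD$ as $\alpha\to0$. For small $\alpha$, the matrix $M_{\rm PFQI}(I-\gamma P)$ therefore has an eigenvalue with negative real part. Its eigenvector lies in the range of $K$, and its real part gives a diverging initial error as above. ∎

### A.2 Proof of Lemma 3.1

Since $H$ has interior points, $v\ne0$. Choose $s$ with $\operatorname{Re}s>0$ so close to $i$ that $v_x+st_xa_x\in\gamma H$ for every $x$. Writing these points as convex combinations gives a substochastic $P$ with
$$\gamma(Pv)_x=v_x+st_xa_x.$$
If $0\in\operatorname{conv}\{v_x\}$, then $P$ can be taken stochastic.

Let $\mu_x=1/(Zt_x)$, where $Z$ normalizes $\mu$. Then $D(I-\gamma P)v=-sa/Z$, so $KD(I-\gamma P)v=-(s/Z)v$. ∎

## B The critical discount factor

### B.1 Proof of Theorem 4.1

At discount factor $0$, the operator $A=\Sigma$ is positive definite. Suppose that at $\gamma$ some eigenvalue of $A$ has nonpositive real part. By continuity and conjugate symmetry, at some $\gamma'\le\gamma$ there is an eigenvalue $-i\omega$ with $\omega\ge0$.

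Its eigenvector $\theta$ gives $v=\Phi\theta\ne0$ with $v=W(i\omega)\gamma'Pv$. We have $\|W(i\omega)\|_\infty\le G(X)$, by definition for $\omega>0$ and by continuity for $\omega=0$. Hence $\gamma G(X)\ge1$. This proves the first two claims.

Now let the representation be repetitive and $\gamma G>1$. There are $X$, $T$ and $u\in\mathbb C^X$ with $\|u\|_\infty\le1$ such that $a=(K_X+iT)^{-1}u$ and $v=K_Xa$ satisfy $\gamma\|v\|_\infty>1$. Note that $v+iTa=u$.

Take $m$ orthogonal copies of $X$, and give copy $j$ the coefficients $e^{2\pi ij/m}a$. All targets have modulus at most $1$, while $H$ contains the disc of radius $\|v\|_\infty\cos(\pi/m)$ about $0$. For large $m$, Lemma 3.1 and the limit principle give a divergent instance. ∎

### B.2 Proof of Corollary 4.2

Fix $X$, $T$, $x\in X$ and $u$ with $\|u\|_\infty\le1$. Let $a=(K_X+iT)^{-1}u$ and $v=K_Xa$. Put $Y=X\setminus\{x\}$ and
$$k=(K(y,x))_{y\in Y},\quad B=(K_Y+iT_Y)^{-1},\quad \sigma=1-k^\top Bk,\quad h=k^\top Bu_Y.$$
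Eliminating $a_Y=B(u_Y-ka_x)$ gives $v_x=\sigma a_x+h$. Together with $u_x=v_x+it_xa_x$, this yields
$$v_x=\frac{\sigma u_x+it_xh}{\sigma+it_x}. \tag{2}$$

With $b=Bk$, we have $k^\top Bk=b^*(K_Y-iT_Y)b$, so $\operatorname{Im}\sigma\ge0$. Hence $|\sigma+it_x|^2\ge|\sigma|^2+t_x^2$, and the Cauchy–Schwarz inequality gives
$$|v_x|^2\le|u_x|^2+|h|^2.$$
Diagonal dominance gives $\|B\|_\infty\le1/(1-\varepsilon)$, so $|h|\le\varepsilon/(1-\varepsilon)$. This is the upper bound.

For the lower bound, assume $\varepsilon>0$ and choose $x$ and $Y$ with $\|k\|_1$ close to $\varepsilon$. Let $T_Y\to0$. Diagonal dominance makes $K_X$ positive definite, so $\sigma$ tends to a positive real number. Put $\ell=\|k\|_1/(1+\varepsilon)$ and, in this limit, take
$$u_x=1,\qquad u_Y=-\frac{iK_Y\operatorname{sign}(k)}{1+\varepsilon},\qquad t_x=\sigma\ell.$$
Then $\|u\|_\infty\le1$ and $h=-i\ell$, and (2) gives $|v_x|^2=1+\ell^2$. The remaining claims follow from Theorem 4.1. ∎

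## C The divergence of TD with continuous representations

### C.1 Extrapolation

**Lemma C.1.** *Let $S$ be a finite set of states with linearly independent features, and let $b\in S$. Suppose that the orthogonal projection of $\phi_x$ onto their span has coefficient $f>1/\gamma$ on $\phi_b$. Then $S\cup\{x\}$ carries a divergent continuing instance.*

*Proof.* Since $f>1$, we have $x\notin S$. Let $b$ move to $x$, and let every other state move to itself.

First take $\mu$ uniform on $S$, with $\mu_x=0$. The span of the features of $S$ is invariant under $A$. On this span,
$$A=\Phi_S^\top D_S(I-\gamma Q)\Phi_S,$$
where $Q$ is the identity with row $b$ replaced by the projection coefficients. The determinant has the sign of $(1-\gamma)^{|S|-1}(1-\gamma f)<0$, so $A$ has a negative eigenvalue. An eigenvalue with negative real part persists for small $\mu_x>0$. ∎

For states $a,b$ with linearly independent features, let $f_{a,b}(x)$ be the coefficient of $\phi_b$ in the projection of $\phi_x$ onto their span. Explicitly,
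$$f_{a,b}(x)=\frac{K(x,b)-rK(x,a)}{\|\phi_b-r\phi_a\|^2},\qquad r=\frac{K(a,b)}{K(a,a)}. \tag{3}$$
Thus $f_{a,b}(a)=0$ and $f_{a,b}(b)=1$. The expression is continuous in the three feature vectors, and its coefficient on $K(\cdot,b)$ is positive.

**Lemma C.2.** *Suppose that no continuing three-state instance is divergent at $\gamma$. For every vector $w\ne0$ and every $\eta>0$, there is an open ball about $w$ such that, whenever $\phi_a,\phi_b,\phi_x$ lie in it and $\phi_a,\phi_b$ are independent,*
$$|f_{a,b}(x)|\le2/\gamma,\qquad|f_{a,b}(x)+f_{b,a}(x)-1|\le\eta.$$

*Proof.* By Lemma C.1, both coefficients are at most $1/\gamma$. Taking the inner product of the projection with $\phi_a$ gives
$$f_{b,a}(x)+rf_{a,b}(x)=r',\qquad r'=K(a,x)/K(a,a).$$
On a small ball, $r$ and $r'$ are uniformly close to $1$. Once both exceed $1/2$, we get $f_{a,b}(x)\ge-2/\gamma$. The second expression in the lemma is then at most $|r'-1|+2|r-1|/\gamma$. ∎

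### C.2 Ladders

For an integer $m\ge12$, put $n=m^2$, $\omega=\pi/(2m)$, and
$$Y_j=\Big(1-\frac{j-1}{n}\Big)e^{-i\omega j}\quad(1\le j\le n+1),\qquad y_j=Y_j-Y_{j+1}\quad(1\le j\le n).$$
Then $Y_j=\sum_{l\ge j}y_l$ and $y_j=(1-e^{-i\omega})Y_j+e^{-i\omega(j+1)}/n$. Since $|1-e^{-i\omega}-i\omega|\le\omega^2/2$,
$$|y_j|\le\omega+\frac1n\le\frac2m,\qquad\Big|Y_j+\frac i\omega y_j\Big|\le\frac\omega2+\frac1{n\omega}\le\frac2m. \tag{4}$$

**Lemma C.3.** *Let $X$ be the disjoint union of $\{p\}$ and nonempty sets $X_1,\dots,X_n$, and let $v=K_Xa$ with $v_p=0$. Suppose that for every $x\in X_j$,*
$$|v_x-Y_j|\le\delta,\qquad a_x=\kappa_xy_j,$$
*where the $\kappa_x$ are nonzero real numbers of one sign. If $\delta+2/m<\gamma(1/2-\delta)$, then $X$ carries a divergent continuing instance.*

*Proof.* The points $Y_1,Y_{m+1},Y_{2m+1},Y_{3m+1}$ are at successive right angles and have modulus at least $3/4$. Their convex hull contains the disc of radius $1/2$ about $0$. Comparing support functions, $\operatorname{conv}\{v_x\}$ contains the disc of radius $1/2-\delta$.

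If the $\kappa_x$ are positive, take $t_x=1/(\omega\kappa_x)$. By (4), each target has modulus at most $\delta+2/m$. If they are negative, replace $a$ and $v$ by their conjugates and take $t_x=1/(\omega|\kappa_x|)$. The targets are then the conjugates of $v_x+iy_j/\omega$, so the same bound holds. The value $v_p=0$ is interior, and Lemma 3.1 applies. ∎

### C.3 Proof of Theorem 5.1

Set $m=\lceil30/\gamma\rceil$, $n=m^2$ and $\eta=1/(12n)$.

**Step 1: a set without isolated points.** Choose one state with a nonzero feature in each direction, and identify these states with their features. They form an uncountable subset of a separable metric space. Discard every point that has a neighborhood meeting this set in countably many points. Only countably many points are discarded, so the remaining set $\Omega$ is nonempty and has no isolated points.

If $\Omega$ carries a divergent continuing three-state instance, go to Step 4. Otherwise, intersect $\Omega$ with a small open ball about one of its points, so that the bounds of Lemma C.2 hold throughout $\Omega$. Open sets below are relative to $\Omega$.

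**Step 2: states at successive scales.** Call a family of ordered pairs of distinct states *dense in* a nonempty open set $U$ if every nonempty open subset of $U$ contains both members of some pair in the family. The family $\mathcal F_1$ of all pairs is dense in $U_1=\Omega$.

If a family dense in $U$ is split into finitely many parts, then some part is dense in some nonempty open subset of $U$. Otherwise we could shrink $U$ once for each part and reach a nonempty open set containing no pair of the family.

Let $N$ be a large integer. For $k=1,\dots,2N$, given $\mathcal F_k$ dense in $U_k$, do the following.

1. Choose $(a_k,b_k)\in\mathcal F_k$ inside $U_k$. Put $(p_k,x_k)=(a_k,b_k)$ for odd $k$, and $(p_k,x_k)=(b_k,a_k)$ for even $k$.
2. By continuity of (3), choose an open neighborhood $U'\subseteq U_k$ of $p_k$, excluding $x_k$, such that for all $p,x\in U'$ and $j<k$,
$$|f_{p,x_k}(x)|\le\eta,\qquad|f_{p,x_k}(x_j)-f_{p_k,x_k}(x_j)|\le\eta.$$
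3. Split $\mathcal F_k$ according to the value of $f_{a,b}(x_k)$ rounded to $\eta\mathbb Z$. Lemma C.2 bounds the number of parts in terms of $\gamma$ alone. Choose a part $\mathcal F_{k+1}$ that is dense in some $U_{k+1}\subseteq U'$, and call its rounded value $c_k$.

Finally, choose $p\in U_{2N+1}$ and put $f_l=f_{p,x_l}$. The states $p,x_1,\dots,x_{2N}$ are distinct, and $f_l(p)=0$. For $k<l$, the pair $(a_l,b_l)$ belongs to $\mathcal F_{k+1}$. Using Lemma C.2 for even $l$, we obtain, with error at most $3\eta$,
$$f_l(x_k)\approx\begin{cases}0,&k>l,\\1,&k=l,\\c_k,&k<l,\ l\text{ odd},\\1-c_k,&k<l,\ l\text{ even}.\end{cases} \tag{5}$$

For $N$ large enough, $n$ of the index pairs $(2j-1,2j)$ share the same value $c_{2j-1}=c$. Keep only these pairs and renumber them in order. This preserves (5).

**Step 3: the ladder.** There are two cases.

If $|c|\ge1$, let $X_j=\{x_{2j-1}\}$ and $v=c^{-1}\sum_jy_jf_{2j-1}$. By (5),
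$$v(x_{2j-1})\approx y_j/c+Y_{j+1}=Y_j+(1/c-1)y_j.$$

If $|c|<1$, let $X_j=\{x_{2j-1},x_{2j}\}$ and $v=\sum_jy_j(f_{2j-1}+f_{2j})$. At $x_k$, each later pair has total weight $c_k+(1-c_k)=1$. Hence
$$v(x_{2j})\approx Y_j,\qquad v(x_{2j-1})\approx Y_j+(1-c)y_j.$$

In both cases the approximation error is at most $2n\cdot3\eta\cdot2/m=1/m$, and the extra multiple of $y_j$ has modulus at most $4/m$. Thus $|v_x-Y_j|\le5/m$ on $X_j$, and $v_p=0$.

By (3), $v=K_Xa$ on $X=\{p\}\cup\bigcup_jX_j$. On $X_j$ we have $a_x=\kappa_xy_j$, with all $\kappa_x$ of one sign. Since
$$\frac7m\le\frac{7\gamma}{30}<\frac\gamma3\le\gamma\Big(\frac12-\frac5m\Big),$$
Lemma C.3 gives a divergent continuing instance on at most $2n+1$ states.

**Step 4: deterministic transitions and uniform sampling.** Perturb $\mu$ and $P$ to rational values, and choose an integer $L$ such that every $L\mu_xP_{xy}$ is an integer. Replace each $x$ by $L\mu_x$ copies with the same feature, and let $L\mu_xP_{xy}$ of them move to a copy of $y$. Under uniform sampling, $A$ is unchanged. Since $\Omega$ has no isolated points, the limit principle lets us replace the copies by distinct nearby states. ∎

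### C.4 Proof of Corollary 5.2

Suppose that $\gamma^*>0$. By Theorem 5.1, there are only countably many directions. Follow any path starting at a state with a nonzero feature. Before the first zero of $\phi$ on this path, $\phi/\|\phi\|$ is continuous with countable range, and hence constant.

A first zero would give arbitrarily small positive multiples of the initial feature. Lemma C.1 with $|S|=1$ would then give $\gamma^*=0$. So there is no zero, and path-connectedness gives $\phi_x=h(x)w$ with $h>0$.

For such a representation, $A$ is the scalar
$$\|w\|^2\sum_x\mu_xh(x)\big(h(x)-\gamma(Ph)(x)\big).$$
It is positive when $\gamma<\inf h/\sup h$. When $\gamma>\inf h/\sup h$, Lemma C.1 gives a divergent instance. ∎

### C.5 Proof of Proposition 5.3

Order the states as $x_1<\dots<x_n$. Put $\rho_j=e^{-(x_{j+1}-x_j)}$ and $\rho_0=\rho_n=0$. Direct multiplication shows that $L=K_X^{-1}$ is symmetric and tridiagonal, with entries $L_{j,j+1}=-c_j$ and row sums $g_j$ given by
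$$c_j=\frac{\rho_j}{1-\rho_j^2},\qquad g_j=1-\frac{\rho_{j-1}}{1+\rho_{j-1}}-\frac{\rho_j}{1+\rho_j}>0.$$

For real $s\ge0$, the matrix $I+sD^{-1}L$ has nonpositive off-diagonal entries and row sums at least $1$. Its inverse $W(s)$ is therefore nonnegative with row sums at most $1$. This proves the first claim.

For the second, put $C=(iT)^{-1}$, so that $K_X(K_X+iT)^{-1}=(L+C)^{-1}C$. By symmetry, row $k$ of this matrix is $(C_jV_j)_j$, where $(L+C)V=e_k$.

Let $\mathcal Q=\{z:\operatorname{Re}z\ge0,\ \operatorname{Im}z\le0\}$. This quadrant contains $C_j$, $c_j$ and $g_j$. It is closed under addition and, for nonzero elements, under $(z,z')\mapsto(1/z+1/z')^{-1}$. Moreover,
$$|z+z'|^2\ge|z|^2+|z'|^2\qquad(z,z'\in\mathcal Q). \tag{6}$$

For $k\le j<n$, put $J_j=c_j(V_j-V_{j+1})$, and put $J_n=0$. We claim that $J_j=q_jV_j$ with $q_j\in\mathcal Q$. This holds for $j=n$. If it holds for some $j>k$, then row $j$ of $(L+C)V=e_k$ reads
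$$J_{j-1}=(C_j+g_j+q_j)V_j. \tag{7}$$
Substituting $V_{j-1}=V_j+J_{j-1}/c_{j-1}$ gives the claim for $j-1$, with
$$q_{j-1}=\big((C_j+g_j+q_j)^{-1}+c_{j-1}^{-1}\big)^{-1}.$$

By (6) and (7), $|J_{j-1}|^2\ge|C_jV_j|^2+|J_j|^2$. Summing gives $\sum_{j>k}|C_jV_j|^2\le|q_kV_k|^2$. The same argument on the left gives $q_k'\in\mathcal Q$ with $\sum_{j<k}|C_jV_j|^2\le|q_k'V_k|^2$.

Row $k$ reads $1=(C_k+g_k+q_k+q_k')V_k$. By (6), $\sum_j|C_jV_j|^2\le1$, so the row has absolute sum at most $\sqrt n$. Theorem 4.1 completes the proof. ∎

## D State aggregation

### D.1 Proof of Proposition 6.2

Assume $K(p,p)\ge K(q,q)$, and put $c=K(p,q)$. The hypotheses give $0<|c|<K(p,p)$. Take $a_p=1$ and $a_q=-i\eta c$, so that
$$v_p=K(p,p)-i\eta c^2,\qquad v_q=c\,(1-i\eta K(q,q)).$$
Fix $\eta>0$ so small that $|v_q|<K(p,p)$. With $t_p=\eta c^2$, the target of $p$ is $K(p,p)$, which is smaller than $|v_p|$.

Let $\vartheta=2\pi/m$, $r=1-m^{-2}$ and $\xi=r\cos(\vartheta)e^{-i\vartheta}$. Give the $k$-th additional state the value $v_k=\xi^kv_p$, and write $v_0=v_p$. By orthogonality, its coefficient is a positive multiple of $v_k$. We can therefore choose its target to be
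$$(1+i\tan\vartheta)v_k=rv_{k-1}.$$

The set $H$ contains the disc about $0$ of radius $|v_p||\xi|^m\cos(\pi/m)$. As $m\to\infty$, this radius tends to $|v_p|>K(p,p)$. For large $m$, the points $K(p,p)$, $v_q$ and all $rv_{k-1}$ are thus interior to $H$. Lemma 3.1 applies for some $\gamma<1$. ∎

### D.2 Proof of Theorem 6.1

We need one more certificate. Put $z_k=-(2+2i)^{-k}$ for $0\le k\le7$.

**Lemma D.1.** *There is $\eta_0>0$ with the following property. Let $v=K_Xa$, and let $x_1,\dots,x_7$ be distinct states of $X$. Suppose that $a_{x_k}$ is a positive multiple of $z_k$, that $|v_{x_k}-1-z_k|\le\eta_0$, and that $|v_x-1|\le\eta_0$ at all other states. Then $X$ carries a divergent instance for some $\gamma<1$.*

*Proof.* First suppose that the errors vanish. Since $1+z_0=0$, the set $H$ contains $1+z_k$ for all $0\le k\le7$. The $z_k$ point in eight equally spaced directions, so $1$ is interior to $H$. The target of $x_k$ can be taken to be
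$$1+z_k+iz_k=1+z_{k-1}/2,$$
which is also interior. These finitely many strict conditions survive small errors, and Lemma 3.1 applies. ∎

**Sufficiency.** Write $\phi_x=\sigma_xe_{g(x)}$, where $\sigma_x=\pm1$ and the vectors $e_g$ are orthogonal. In the coordinates $\langle\theta,e_g\rangle$, the operator $A$ has entries
$$\|e_g\|^2\sum_{x:\,g(x)=g}\mu_x\Big(\mathbf 1_{g=g'}-\gamma\sum_{y:\,g(y)=g'}\sigma_x\sigma_yP_{xy}\Big).$$
This matrix is strictly diagonally dominant with positive diagonal. By Gershgorin's theorem, TD is stable.

**Necessity.** Suppose that no instance is divergent at any $\gamma<1$. Choose states $x_1,x_2,\dots$ in distinct directions. By boundedness, we may pass to a subsequence along which $\phi_{x_k}$ converges weakly to some $w$ and $\|\phi_{x_k}-w\|^2\to\tau\ge0$. Choosing widely separated terms shows that
$$\|w\|^2\mathbf 1\mathbf 1^\top+\tau I, \tag{8}$$
of any size, is a limit of Gram matrices of distinct states.

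*Case 1: $w\ne0$ and $\tau>0$.* Use (8) with $7+N$ states. Give the first seven the coefficients $z_k/\tau$, and give each of the others the coefficient
$$\frac1N\Big(\|w\|^{-2}-\sum_{k=1}^7z_k/\tau\Big).$$
The first seven values are $1+z_k$, and the others are $1+O(1/N)$. Lemma D.1 and the limit principle give a contradiction.

*Case 2: $w\ne0$ and $\tau=0$.* Now $\phi_{x_k}\to w$ in norm. Adjoin a state $p$ with $\phi_p=w$. By the limit principle, there is still no divergent instance. Discard the at most one $x_k$ collinear with $w$, and put $f_l=f_{p,x_l}$.

For fixed $l$, we have $f_l(x_k)\to0$ as $k\to\infty$. By Lemma C.2, $f_l(x_k)$ is bounded for large $k$ and $l$. After passing to a subsequence, the iterated limit $c=\lim_k\lim_lf_l(x_k)$ exists. For any $n$ and $\eta>0$, we can therefore select $n$ terms, arbitrarily far along the sequence, such that after renumbering
$$|f_l(x_k)|\le\eta\quad(k>l),\qquad|f_l(x_k)-c|\le\eta\quad(k<l).$$

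If $c\ne0$, take $n=m^2$ and $v=c^{-1}\sum_jy_jf_j$. Then $v_p=0$, and by (4),
$$|v(x_j)-Y_j|\le\frac2m\Big(|1/c-1|+\frac{n\eta}{|c|}\Big).$$
With $\eta=1/n$ and $m$ large, Lemma C.3 gives a contradiction.

If $c=0$, take $n=7$ and
$$v=\frac{K(\cdot,p)}{K(p,p)}+\sum_{k=1}^7z_kf_k.$$
Then $v_p=1$, and $v(x_k)$ can be made arbitrarily close to $1+z_k$. By (3), the coefficient of $x_k$ is a positive multiple of $z_k$. Lemma D.1 gives a contradiction.

*Case 3: $w=0$.* The lower bound on the norms gives $\tau>0$. For any two states $p,q$ and any $m$, weak convergence to $0$ shows that $K_{\{p,q\}}\oplus\tau I_m$ is a limit of Gram matrices of distinct states. If $\phi_p$ and $\phi_q$ were neither orthogonal nor equal up to sign, the construction in Appendix D.1 and the limit principle would give a divergent instance.

Only Case 3 can occur, and it shows that the representation is a signed aggregation. ∎
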